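# A short proof of the error estimates for penalized hybrid FEM for an elliptic optimal control problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized hybrid Raviart–Thomas method of order $k$ is considered for distributed control of the Poisson equation on a convex polygon, with a cost that tracks the state and its gradient. A short proof of Peralta's error estimates is given. It is assumed that the meshes are shape-regular, the data and the optimal solution are sufficiently smooth, the control space contains the piecewise polynomials of degree $k$, and the penalty satisfies $|\varepsilon|\le1$. The errors in the control, state, adjoint state, and fluxes are then $O(h^{k+1}+|\varepsilon|)$. The bound improves to $O(h^{k+2}+|\varepsilon|)$ for the distance to the projected control and, if $k$ is even, for the post-processed scalar variables. The proof consists of one residual estimate for the Poisson equation and one positivity argument for a $2\times2$ system. It uses no intermediate control problem.

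## 1 Introduction

This paper revisits the error analysis of a penalized hybrid finite element method for the linear-quadratic problem

$$
\min_{q\in L^2(\Omega)}\ \frac12\int_\Omega \alpha|u-u_d|^2+\beta|\nabla u-\sigma_d|^2+\gamma|q|^2\,dx, \tag{1}
$$

where the state $u$ and the control $q$ are linked by

$$
-\Delta u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded convex polygon, $f$ is a given source, and $u_d$ and $\sigma_d$ are targets for the state and the flux. The weights satisfy $\alpha,\beta\ge0$ and $\gamma>0$.

Mixed methods suit (1) because they approximate the flux directly. For their super-convergence in optimal control, see [4, 5]. Related results are given in [9] for gradient schemes and in [13] for hybridizable discontinuous Galerkin methods. Hybridization and post-processing of the Raviart–Thomas method were analyzed by Arnold and Brezzi [1], penalization of mixed problems by Bercovier [2], and post-processing of controls by Meyer and Rösch [14].

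Peralta [15] combined these techniques. The main result there, [15, Theorem 11], estimates all variables of the penalized, hybridized, fully discrete problem, and [15, Theorem 12] treats a post-processed control. The only earlier proof known to us is the original one. It analyzes the state and adjoint equations for a fixed control, then a semidiscrete control problem, then a fully discrete one, and finally adds the penalty through a perturbation theorem.

We prove both theorems in full without these stages. After elimination of the flux, the hybrid method is described by a symmetric positive-definite operator $A$ that plays the role of $-\Delta$. Every error of interest is controlled by a residual with respect to $A$. We therefore compare the penalized optimal state and adjoint state directly with the Ritz projections of the exact ones. In this comparison, the gradient term of the cost produces no consistency error, and the penalty contributes a right-hand side of size $O(|\varepsilon|)$. One inner product then yields the bound on the residuals.

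The hypotheses are also slightly weaker. The meshes need not be quasi-uniform, and the optimal fluxes need not belong to $H^{k+2}(\Omega)^2$, as is assumed in [15, Theorem 6]. For $k=0$, the element used in the computations of [15], regularity has to be assumed only for the data.

The individual tools are known. We use the weak gradient of Wang and Ye [17], whose relation to hybrid mixed methods is explained in [7]. The duality argument and the bound for the multiplier follow Douglas and Roberts [8] and Arnold and Brezzi [1]; see also [16]. The control is eliminated as in Hinze [12]. The closest work in method is that of Gaspoz, Kreuzer, Veeser, and Wollner [10], who use stability of the coupled state–adjoint system and Ritz projections to obtain quasi-best approximation for conforming discretizations. The commuting property behind our treatment of the gradient term is also used in [15]. Our contribution is the reduction of the whole penalized analysis to the system (28) below. We quote only $H^2$-regularity on convex domains and standard local properties of finite elements, and we use no result of [15].

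Section 2 introduces the discretization and proves the residual estimate. The optimality systems are derived in Section 3, and the error estimates are proved in Section 4.

## 2 Weak formulation and hybrid discretization of the state equation

### 2.1 Weak formulation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ or $L^2(\Omega)^2$, and $\|\cdot\|_m$ for the $H^m$-norm. A subscript $K$ or $\partial K$ indicates the $L^2$-product or norm on that set.

For $p\in L^2(\Omega)$, let $Sp\in H_0^1(\Omega)$ be defined by $(\nabla Sp,\nabla y)=(p,y)$ for all $y\in H_0^1(\Omega)$. The operator $S$ is self-adjoint on $L^2(\Omega)$. Since $\Omega$ is convex, $Sp\in H^2(\Omega)$ and

$$
\|Sp\|_2\le C\|p\|, \tag{3}
$$

see [11, Theorem 3.2.1.2]. The solution of (2) is $u=S(f+q)$, and the flux of the mixed formulation is $\sigma=\nabla u$.

### 2.2 Discretization

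Fix an integer $k\ge0$ and a shape-regular family of conforming triangulations $\mathcal T_h$ of $\Omega$. Let $h_K$ be the diameter of a triangle $K$, let $\nu_K$ be its outer unit normal, and put $h=\max_Kh_K\le\operatorname{diam}\Omega$. In this section, $C$ depends only on $\Omega$, $k$, and the shape-regularity constant.

With $RT_k(K)=P_k(K)^2+xP_k(K)$, the discrete spaces are

$$
\begin{aligned}
Y_h&=\{\tau\in L^2(\Omega)^2:\ \tau|_K\in RT_k(K)\ \ \forall K\in\mathcal T_h\},\\
W_h&=\{v\in L^2(\Omega):\ v|_K\in P_k(K)\ \ \forall K\in\mathcal T_h\},\\
M_h&=\{\theta:\ \theta|_e\in P_k(e)\text{ on each edge }e,\ \ \theta=0\text{ on }\partial\Omega\}.
\end{aligned}
$$

Penalized fluxes need not lie in $H(\operatorname{div},\Omega)$. As in [15], the divergence is therefore taken elementwise, and $\|\tau\|_{\rm div}^2=\|\tau\|^2+\|\operatorname{div}\tau\|^2$. We set

$$
b_h(\tau,v)=(\operatorname{div}\tau,v),\qquad
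d_h(\tau,\theta)=-\sum_K(\tau\cdot\nu_K,\theta)_{\partial K},\qquad
\langle\lambda,\theta\rangle_h=\sum_Kh_K(\lambda,\theta)_{\partial K}.
$$

We need the following standard facts; see [3] or [16, Section 2]. If $\tau\in RT_k(K)$, then $\operatorname{div}\tau$ and the normal component of $\tau$ on each edge have degree at most $k$. The $L^2$-projection $P$ onto $W_h$ and the Raviart–Thomas interpolant $\Pi:H^1(\Omega)^2\to Y_h\cap H(\operatorname{div},\Omega)$ satisfy, for $1\le m\le k+1$,

$$
\operatorname{div}\Pi\psi=P\operatorname{div}\psi,\qquad
\|y-Py\|\le Ch^m\|y\|_m,\qquad
\|\psi-\Pi\psi\|\le Ch^m\|\psi\|_m. \tag{4}
$$

Finally, if $\theta$ is a polynomial of degree at most $k$ on each edge of $K$, there is $\tau\in RT_k(K)$ with

$$
\tau\cdot\nu_K=\theta,\qquad \|\tau\|_K+h_K\|\operatorname{div}\tau\|_K\le Ch_K^{1/2}\|\theta\|_{\partial K}. \tag{5}
$$

This is [16, Proposition 2.6] combined with an inverse inequality.

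We collect the scalar unknown and the multiplier in the space $X_h=W_h\times M_h$. Its inner product $\langle\cdot,\cdot\rangle$ is that of the norm

$$
\|V\|_X^2=\|v\|^2+\langle\theta,\theta\rangle_h,\qquad V=(v,\theta).
$$

Define $B:X_h\to L^2(\Omega)$, the weak gradient $G:X_h\to Y_h$, and $A:X_h\to X_h$ by

$$
BV=v,\qquad (GV,\tau)=-b_h(\tau,v)-d_h(\tau,\theta)\quad\forall\tau\in Y_h,\qquad A=G^*G. \tag{6}
$$

Adjoints refer to $\langle\cdot,\cdot\rangle$ and the $L^2$-products. In particular, $B^*p=(Pp,0)$, and $B$ and $B^*$ have norm one.

For $y\in H_0^1(\Omega)$, let $Iy=(Py,\pi y)\in X_h$, where $\pi$ is the $L^2$-projection onto $P_k(e)$ on each edge $e$. When $V=Iy$ is inserted in (6), both projections can be dropped. Elementwise integration by parts gives

$$
(GIy,\tau)=(\nabla y,\tau)\qquad\forall\tau\in Y_h. \tag{7}
$$

Thus $GIy$ is the $L^2$-projection of $\nabla y$ onto $Y_h$. We also have

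$$
BG^*\tau=-\operatorname{div}\tau\quad\forall\tau\in Y_h,\qquad\quad
G^*\Pi\psi=-B^*\operatorname{div}\psi\quad\forall\psi\in H^1(\Omega)^2. \tag{8}
$$

The first identity is (6) with $\theta=0$. The second follows from (4) and (6), because $\Pi\psi$ has continuous normal components and hence $d_h(\Pi\psi,\theta)=0$ for all $\theta\in M_h$.

We begin with a discrete Poincaré inequality.

**Lemma 1** *Every $V\in X_h$ satisfies*

$$
\|V\|_X\le C(\|BV\|+h\|GV\|)\qquad\text{and}\qquad \|V\|_X\le C\|GV\|. \tag{9}
$$

*In particular, $A$ is positive-definite, uniformly in $h$.*

*Proof* Let $V=(v,\theta)$. Test (6) with the field from (5), extended by zero outside $K$. Then $\|\theta\|_{\partial K}^2=(GV,\tau)_K+(v,\operatorname{div}\tau)_K$, and so

$$
h_K^{1/2}\|\theta\|_{\partial K}\le C(h_K\|GV\|_K+\|v\|_K).
$$

Squaring and summing proves the first inequality. Next, (8) gives

$$
\|BV\|^2=-(BV,\Delta\zeta)=(GV,\Pi\nabla\zeta),\qquad\text{where }\zeta=SBV. \tag{10}
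$$

By (3) and (4), $\|\Pi\nabla\zeta\|\le C\|BV\|$. Hence $\|BV\|\le C\|GV\|$, and the second inequality follows from the first. ∎

For even $k$, the Arnold–Brezzi post-processing $RV$ of $V=(v,\theta)$ is defined on each triangle $K$ as follows. It is the element of $P_{k+1}(K)$ that has the same moments as $\theta$ up to degree $k$ on each edge, and the same moments as $v$ up to degree $k-2$ on $K$. The last condition is void if $k=0$. We include the proof of the following facts from [1].

**Lemma 2** *Let $k$ be even. Then $R$ is well defined and linear, and for $V\in X_h$ and $y\in H_0^1(\Omega)\cap H^{k+2}(\Omega)$,*

$$
\|RV\|\le C\|V\|_X,\qquad \|RIy-y\|\le Ch^{k+2}\|y\|_{k+2}. \tag{11}
$$

*Proof* There are $3(k+1)+k(k-1)/2=\dim P_{k+1}(K)$ conditions. Suppose that all these moments of $p\in P_{k+1}(K)$ vanish. On each edge, $p$ is a multiple of the Legendre polynomial of odd degree $k+1$, whose endpoint values are opposite and nonzero. Going around the three edges shows that $p$ vanishes at the vertices, and hence on $\partial K$. If $k=0$, then $p=0$. Otherwise, $p$ is the cubic bubble times some $\tilde p\in P_{k-2}(K)$, and $(p,\tilde p)_K=0$ forces $p=0$. Thus $R$ is well defined and linear.

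The conditions are affine invariant, so scaling to a reference triangle gives the first bound. The local map $y|_K\mapsto(RIy)|_K$ is bounded on $H^1(K)$ and reproduces $P_{k+1}(K)$. The second bound is therefore the Bramble–Hilbert estimate [6, Theorem 3.1.4]. ∎

The next theorem bounds all the errors we need in terms of one residual. The element $V$ is arbitrary and need not solve any equation.

**Theorem 1** *Let $y\in H_0^1(\Omega)\cap H^{k+2}(\Omega)$ with $\Delta y\in H^{k+1}(\Omega)$, and put $c_y=\|y\|_{k+2}+\|\Delta y\|_{k+1}$. For $V\in X_h$, let $r=AV+B^*\Delta y$. Then*

$$
\|GV-\nabla y\|_{\rm div}+\|BV-y\|\le C(c_yh^{k+1}+\|r\|_X), \tag{12}
$$

$$
\|V-Iy\|_X\le C(c_yh^{k+2}+\|r\|_X). \tag{13}
$$

*If $k$ is even, then also*

$$
\|RV-y\|\le C(c_yh^{k+2}+\|r\|_X). \tag{14}
$$

*Proof* Put $D=V-Iy$ and $\xi=GV-\nabla y$. By (7), $GD$ is the $L^2$-projection of $\xi$ onto $Y_h$. By (8), $r=G^*(GV-\Pi\nabla y)$. Therefore

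$$
\|GD\|^2=(\xi,GD)=\langle r,D\rangle+(\Pi\nabla y-\nabla y,GD),
$$

and Lemma 1 gives $\|GD\|\le C\|r\|_X+\|\Pi\nabla y-\nabla y\|$. Moreover, (7) and (8) show that

$$
\|\xi-GD\|=\|GIy-\nabla y\|\le\|\Pi\nabla y-\nabla y\|,\qquad
\operatorname{div}\xi=P\Delta y-\Delta y-Br.
$$

With (4), we conclude that

$$
\|GD\|+\|\xi\|_{\rm div}\le C(c_yh^{k+1}+\|r\|_X). \tag{15}
$$

Now let $\zeta=SBD$. By (7),

$$
(\xi,\nabla\zeta)=\langle AV,I\zeta\rangle+(\Delta y,\zeta)=\langle r,I\zeta\rangle+(\Delta y-P\Delta y,\zeta-P\zeta).
$$

Applying (10) to $D$, we obtain

$$
\|BD\|^2=(\xi,\Pi\nabla\zeta)=(\xi,\Pi\nabla\zeta-\nabla\zeta)+\langle r,I\zeta\rangle+(\Delta y-P\Delta y,\zeta-P\zeta).
$$

Here $\|I\zeta\|_X\le C\|GI\zeta\|\le C\|\nabla\zeta\|$ by (9) and (7). Thus (3) and (4) yield

$$
\|BD\|\le C(h\|\xi\|+\|r\|_X+c_yh^{k+2}).
$$

Together with (15) and the first inequality of (9), this proves (13). Estimate (12) follows from (15), (13), (4), and $BV-y=BD+(Py-y)$. Estimate (14) follows from (13), (11), and $RV-y=RD+(RIy-y)$. ∎

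## 3 Optimality systems for the continuous and penalized control problems

Let $f,u_d\in L^2(\Omega)$ and $\sigma_d\in H^1(\Omega)^2$, and abbreviate

$$
g=\beta\operatorname{div}\sigma_d-\alpha u_d.
$$

After the substitution $u=S(f+q)$, the cost (1) is a continuous, strongly convex quadratic functional of $q$. It therefore has a unique minimizer $\bar q$. Its derivative in the direction $p$ is

$$
\alpha(u-u_d,Sp)+\beta(\nabla u-\sigma_d,\nabla Sp)+\gamma(q,p)=(w+\gamma q,p),
$$

where $w=S(\alpha u-\beta\Delta u+g)$ is the adjoint state. Hence the optimal state and adjoint state $\bar u,\bar w\in H_0^1(\Omega)\cap H^2(\Omega)$ satisfy

$$
-\Delta\bar u=f+\bar q,\qquad -\Delta\bar w=\alpha\bar u-\beta\Delta\bar u+g,\qquad \bar q=-\gamma^{-1}\bar w. \tag{16}
$$

The associated fluxes of the mixed formulation are

$$
\bar\sigma=\nabla\bar u,\qquad\bar\varphi=\nabla\bar w-\beta(\nabla\bar u-\sigma_d).
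$$

We now state the discrete problem of [15]. Let $f_h$ and $u_{dh}$ be the $L^2$-projections of $f$ and $u_d$ onto the piecewise polynomials of some degree $\ell\ge k$, and let $\sigma_{dh}=\Pi\sigma_d$. Let $Q_\rho$ be a closed subspace of $L^2(\Omega)$, for instance a finite-dimensional one, and let $\varepsilon=(\varepsilon_1,\varepsilon_2)$. We assume that

$$
W_h\subset Q_\rho,\qquad \varepsilon_1,\varepsilon_2\ge0,\qquad|\varepsilon|:=\varepsilon_1+\varepsilon_2\le1. \tag{17}
$$

The penalized hybrid control problem is

$$
\min_{q\in Q_\rho}\ \frac\alpha2\|u_h-u_{dh}\|^2+\frac\beta2\|\sigma_h-\sigma_{dh}\|^2+\frac\gamma2\|q\|^2, \tag{18}
$$

where $(\sigma_h,u_h,\lambda_h)\in Y_h\times W_h\times M_h$ solves

$$
\begin{aligned}
(\sigma_h,\tau)+b_h(\tau,u_h)+d_h(\tau,\lambda_h)&=0&&\forall\tau\in Y_h,\\
b_h(\sigma_h,v)-\varepsilon_1(u_h,v)&=-(f_h+q,v)&&\forall v\in W_h,\\
d_h(\sigma_h,\theta)-\varepsilon_2\langle\lambda_h,\theta\rangle_h&=0&&\forall\theta\in M_h.
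\end{aligned}\tag{19}
$$

The discrete adjoint state $(\varphi_h,w_h,\mu_h)\in Y_h\times W_h\times M_h$ is defined by

$$
\begin{aligned}
(\varphi_h,\tau)+b_h(\tau,w_h)+d_h(\tau,\mu_h)&=-\beta(\sigma_h-\sigma_{dh},\tau)&&\forall\tau\in Y_h,\\
b_h(\varphi_h,v)-\varepsilon_1(w_h,v)&=-\alpha(u_h-u_{dh},v)&&\forall v\in W_h,\\
d_h(\varphi_h,\theta)-\varepsilon_2\langle\mu_h,\theta\rangle_h&=0&&\forall\theta\in M_h.
\end{aligned}\tag{20}
$$

The dependence on $\varepsilon$ and $Q_\rho$ is suppressed in the notation.

To put these systems in the form of (16), define on $X_h$ the operators

$$
E(v,\theta)=(\varepsilon_1v,\varepsilon_2\theta),\qquad N=\alpha B^*B+\beta A,\qquad T=(A+E)^{-1}.
$$

The operators $E$ and $N$ are symmetric and positive-semidefinite, and $\|E\|\le|\varepsilon|$. By Lemma 1, $T$ exists, is symmetric, and is uniformly bounded. Since $AT=\mathrm{id}-ET$, the operator norms satisfy

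$$
\|T\|+\|AT\|+\|NT\|\le C, \tag{21}
$$

with $C$ independent of $h$ and $\varepsilon$.

**Lemma 3** *Assume (17). For each $q\in L^2(\Omega)$, the systems (19) and (20) are uniquely solvable. In terms of $U=(u_h,\lambda_h)$ and $Z=(w_h,\mu_h)$, they are equivalent to*

$$
\begin{aligned}
(A+E)U&=B^*(f+q),&\qquad\sigma_h&=GU,\\
(A+E)Z&=NU+B^*g,&\varphi_h&=GZ-\beta(GU-\Pi\sigma_d).
\end{aligned}\tag{22}
$$

*Problem (18) has a unique solution, characterized by $q=-\gamma^{-1}BZ$.*

*Proof* By (6), the first lines of (19) and (20) are the stated formulas for the fluxes. Since $B^*f_h=B^*f$ and $B^*u_{dh}=B^*u_d$, the remaining lines read

$$
G^*\sigma_h+EU=B^*(f+q),\qquad G^*\varphi_h+EZ=\alpha B^*(BU-u_d).
$$

Inserting the fluxes and using $G^*\Pi\sigma_d=-B^*\operatorname{div}\sigma_d$ gives (22). This system is uniquely solvable because $T$ exists.

The cost (18) is a continuous, strongly convex quadratic functional of $q$. Since $U=TB^*(f+q)$, its derivative in the direction $p\in Q_\rho$ is

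$$
\langle NU+B^*g,TB^*p\rangle+\gamma(q,p)=(BZ+\gamma q,p).
$$

By (17), $BZ+\gamma q\in Q_\rho$ for $q\in Q_\rho$. The derivative therefore vanishes on $Q_\rho$ exactly when $BZ+\gamma q=0$. ∎

## 4 Error estimates for the penalized control problem

We assume the regularity

$$
f,\ u_d,\ \operatorname{div}\sigma_d\in H^{k+1}(\Omega),\qquad \sigma_d\in H^{k+1}(\Omega)^2,\qquad \bar u,\bar w\in H^{k+2}(\Omega). \tag{23}
$$

These conditions follow from the smoothness hypotheses of [15], which are listed in Theorem 6 there. For $k=0$, the condition on $\bar u$ and $\bar w$ holds automatically by (3). From now on, $C$ may also depend on $\alpha,\beta,\gamma$ and the norms in (23). It does not depend on $h$, $\varepsilon$, $\ell$, or $Q_\rho$.

The following theorem contains all six estimates (83)–(88) of [15, Theorem 11].

**Theorem 2** *Assume (17) and (23). Let $\bar q_h$ solve (18), with state $(\bar\sigma_h,\bar u_h,\bar\lambda_h)$ and adjoint state $(\bar\varphi_h,\bar w_h,\bar\mu_h)$. Put $\bar U=(\bar u_h,\bar\lambda_h)$ and $\bar Z=(\bar w_h,\bar\mu_h)$. Then*

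$$
\|\bar q_h-P\bar q\|\le C(h^{k+2}+|\varepsilon|), \tag{24}
$$

$$
\|\bar q_h-\bar q\|+\|\bar u_h-\bar u\|+\|\bar w_h-\bar w\|+\|\bar\sigma_h-\bar\sigma\|_{\rm div}+\|\bar\varphi_h-\bar\varphi\|_{\rm div}\le C(h^{k+1}+|\varepsilon|). \tag{25}
$$

*If $k$ is even, so that $R$ is defined, then also*

$$
\|R\bar U-\bar u\|+\|R\bar Z-\bar w\|\le C(h^{k+2}+|\varepsilon|). \tag{26}
$$

*Proof* Write $\eta=h^{k+2}+|\varepsilon|$. By (16) and (23), $\Delta\bar u$ and $\Delta\bar w$ belong to $H^{k+1}(\Omega)$, so Theorem 1 applies to $y=\bar u$ and $y=\bar w$. Introduce the Ritz projections $\hat U=-A^{-1}B^*\Delta\bar u$ and $\hat Z=-A^{-1}B^*\Delta\bar w$. They are uniformly bounded in $X_h$ by Lemma 1. Their residuals vanish, so (13) gives

$$
\|\hat U-I\bar u\|_X+\|\hat Z-I\bar w\|_X\le Ch^{k+2}.
$$

Applying $B^*$ to (16), we find

$$
A\hat U=B^*(f+\bar q),\qquad A\hat Z=\beta A\hat U+B^*(\alpha\bar u+g). \tag{27}
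$$

Put $\delta U=\bar U-\hat U$ and $\delta Z=\bar Z-\hat Z$. Subtract (27) from (22), and use $\bar q_h=-\gamma^{-1}B\bar Z$, $\bar q=-\gamma^{-1}\bar w$, and $B^*y=B^*BIy$. The result is

$$
\begin{aligned}
(A+E)\,\delta U+\gamma^{-1}B^*B\,\delta Z&=s_1:=\gamma^{-1}B^*B(I\bar w-\hat Z)-E\hat U,\\
(A+E)\,\delta Z-N\,\delta U&=s_2:=\alpha B^*B(\hat U-I\bar u)-E\hat Z.
\end{aligned}\tag{28}
$$

The terms $\beta A\hat U$ have canceled, so no flux error appears on the right. The bounds on $\hat U$ and $\hat Z$ give $\|s_1\|_X+\|s_2\|_X\le C\eta$.

Set $F=B^*B\,\delta Z$, and note that $\langle\delta Z,F\rangle=\|F\|_X^2$. The first line of (28) says that $\delta U=T(s_1-\gamma^{-1}F)$. Substituting this in the second line gives

$$
\delta Z+\gamma^{-1}TNTF=T(s_2+NTs_1).
$$

Take the inner product with $F$. Since $\langle TNTF,F\rangle=\langle NTF,TF\rangle\ge0$, (21) yields $\|F\|_X\le C\eta$. Now

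$$
A\,\delta U=AT(s_1-\gamma^{-1}F),\qquad A\,\delta Z=AT\big(s_2+NT(s_1-\gamma^{-1}F)\big),
$$

and a second use of (21) gives

$$
\|A\,\delta U\|_X+\|A\,\delta Z\|_X\le C\eta.
$$

These are the residuals required by Theorem 1, because $A\,\delta U=A\bar U+B^*\Delta\bar u$ and $A\,\delta Z=A\bar Z+B^*\Delta\bar w$. Apply that theorem to $(V,y)=(\bar U,\bar u)$ and $(\bar Z,\bar w)$. Estimate (14) gives (26). Estimate (13) gives (24), since $\bar q_h-P\bar q=-\gamma^{-1}B(\bar Z-I\bar w)$. Finally, (12) gives (25), since

$$
\bar q_h-\bar q=-\gamma^{-1}(B\bar Z-\bar w),\qquad \bar\sigma_h-\bar\sigma=G\bar U-\nabla\bar u,
$$

$$
\bar\varphi_h-\bar\varphi=(G\bar Z-\nabla\bar w)-\beta(G\bar U-\nabla\bar u)+\beta(\Pi\sigma_d-\sigma_d), \tag{29}
$$

and $\|\Pi\sigma_d-\sigma_d\|_{\rm div}\le Ch^{k+1}$ by (4) and (23). ∎

The same Ritz projections give [15, Theorem 12], in which the state and the adjoint state are recomputed from a post-processed control.

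**Theorem 3** *Assume (17) and (23), and let $k$ be even. Put $\tilde q_h=-\gamma^{-1}R\bar Z$. Let $\tilde\sigma_h$ and $\tilde U=(\tilde u_h,\tilde\lambda_h)$ solve (19) with $q=\tilde q_h$. Let $\tilde\varphi_h$ and $\tilde Z=(\tilde w_h,\tilde\mu_h)$ solve (20) with $\sigma_h$ and $u_h$ replaced by $\tilde\sigma_h$ and $R\tilde U$. Then*

$$
\|\tilde q_h-\bar q\|+\|R\tilde U-\bar u\|+\|R\tilde Z-\bar w\|\le C(h^{k+2}+|\varepsilon|),
$$

$$
\|\tilde u_h-\bar u\|+\|\tilde w_h-\bar w\|+\|\tilde\sigma_h-\bar\sigma\|_{\rm div}+\|\tilde\varphi_h-\bar\varphi\|_{\rm div}\le C(h^{k+1}+|\varepsilon|).
$$

*Proof* We keep the notation of the previous proof. By (26), $\|\tilde q_h-\bar q\|\le C\eta$. The computation in Lemma 3 gives

$$
(A+E)\tilde U=B^*(f+\tilde q_h),\qquad (A+E)\tilde Z=\beta A\tilde U+B^*(\alpha R\tilde U+g),
$$

with the same formulas for the fluxes as in (22). Subtracting (27), we obtain the residuals

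$$
\begin{aligned}
A(\tilde U-\hat U)&=AT\big[B^*(\tilde q_h-\bar q)-E\hat U\big],\\
A(\tilde Z-\hat Z)&=AT\big[\beta A(\tilde U-\hat U)+\alpha B^*(R\tilde U-\bar u)-E\hat Z\big].
\end{aligned}
$$

By (21), the first has norm at most $C\eta$. Theorem 1 then gives the estimates for the state, including $\|R\tilde U-\bar u\|\le C\eta$. Consequently, the second residual also has norm at most $C\eta$. Theorem 1 and the identity (29), written for $\tilde U$ and $\tilde Z$, give the estimates for the adjoint state. ∎

*Remark 1* The value $\varepsilon=0$ is allowed. The estimates of [15, Theorems 7 and 8] for the unpenalized method are therefore special cases of Theorems 2 and 3.

*Remark 2* As in [15], the operator $R$ has been defined for even $k$. Parity enters only through Lemma 2. For odd $k$, estimate (26) and Theorem 3 hold for any linear post-processing operator that satisfies (11).

*Remark 3* The proofs use only that $E$ is symmetric and positive-semidefinite with $\|E\|\le C|\varepsilon|$. The two penalty forms in (19) and (20) may thus be replaced by any symmetric positive-semidefinite forms that are bounded, uniformly in $h$, in the norms of $W_h$ and $M_h$. This covers the mesh-dependent penalties of [15, (99)] on the quasi-uniform meshes considered there.
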